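\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\dconv}{\stackrel{\mathrm d}{\rightarrow}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The total waiting time in a critical finite-pool queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sum of the waiting times of all customers in the $\Delta_{(i)}/G/1$ queue, where about $n$ customers with i.i.d.\ arrival times visit a server of speed $n$. We assume that service times have a finite second moment, that the arrival density is sufficiently regular, and that the load starts at one with a negative slope and then stays below one. After subtracting an explicit term of order $\log n$, the total waiting time converges in distribution to a multiple of the renormalized area under a reflected Brownian motion with parabolic drift. We compute the Laplace transform of this area as a contour integral of a power of the Airy function. At the centre of the critical window we also find its mean and the asymptotics of both tails.
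\end{abstract}

\section{Introduction}
A clinic or a ticket office that serves a finite population has no steady state. Its performance over one day is naturally measured by the total time that its customers spend waiting. We study this quantity in the $\Delta_{(i)}/G/1$ queue of Honnappa, Jain and Ward \cite{HJW}, see also \cite{Louchard}, in which $n$ customers choose their arrival times independently from one distribution and the server works at speed $n$.

Suppose that the system is critically loaded when it opens and that the load then falls. On the time scale $n^{-1/3}$ the queue length is of order $n^{1/3}$, and it converges after rescaling to a reflected Brownian motion with parabolic drift. This is due to Bet, van der Hofstad and van Leeuwaarden \cite{BHL} for exponential arrival times. Bet \cite{Bet} extended it to general arrival times and proved a sample path Little's law, which gives the same limit, up to a constant, for the virtual waiting time.

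This scaling has a special property: it preserves areas. By Little's law in its classical form, the area under the queue length is the total time spent in the system. One might therefore expect the total waiting time to converge, without normalization, to the area under the limit process. That area is infinite, however, and the limit theorem describes only about $n^{2/3}$ of the $n$ customers. How long does the whole pool wait, and what does the heavy-traffic limit have to do with it?

Earlier work on time-dependent queues mostly concerns the state at a given time. Newell \cite{Newell} derived diffusion approximations near saturation, Mandelbaum and Massey \cite{MM} proved strong approximations, and Knessl and Yang \cite{KY} found the transition density of a reflected Brownian motion whose drift is linear in time. For finite pools, Mandjes and Rutgers \cite{MR} and Boxma, Kella and Mandjes \cite{BKM} give exact recursive analyses, the latter including the waiting time of each individual customer. We know of no limit law for the sum of the waiting times in the critical case.

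We answer the question for service times with a finite second moment and for regular arrival densities with a negative slope at zero. The customers outside the heavy-traffic window contribute a deterministic amount of order $\log n$. The few customers inside it produce a fluctuation of order one, which is the area under the limit process with its logarithmic divergence removed. We then determine the law of this renormalized area.

Section~\ref{sec:model} contains the assumptions and the results. The limit theorem is proved in Section~\ref{sec:limit} and the limit law is computed in Section~\ref{sec:law}. Section~\ref{sec:concl} lists some questions that remain.

\section{The model and the main results}\label{sec:model}
Let $(T_i)_{i\ge1}$ and $(S_i)_{i\geq1}$ be independent sequences of positive i.i.d.\ random variables. Customer $i$ arrives at time $T_i$ and needs $S_i/n$ units of service. The system starts empty and serves in order of arrival. The pool consists of the customers $1,\dots,N_n$, where $N_n$ is deterministic and
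\[
N_n=n+\beta n^{2/3}+o(n^{2/3}),\qquad \beta\in\mathbb R .
\]
The model of \cite{Bet} has $N_n=n$. With $\phi(x)(t)=x(t)-\inf_{s\le t}x(s)$ the reflection map on paths starting at zero, the workload and the \emph{total waiting time} are
\[
W^n=\phi\Big(t\mapsto\frac1n\sum_{i\le N_n}S_i\mathbf 1_{\{T_i\le t\}}-t\Big),
\qquad D_n=\sum_{i\le N_n}W^n(T_i-).
\]
We make three assumptions.
\begin{itemize}
\item[(A1)] The moments $m=\E[S]$ and $m_2=\E[S^2]$ are finite.
\item[(A2)] The $T_i$ have a right-continuous density $f$ of bounded variation on $[0,\infty)$, which is $C^2$ on $[0,\delta]$ for some $\delta\in(0,1]$.
\item[(A3)] The load $\rho(t)=mf(t)$ satisfies $\rho(0)=1$, $a:=-\rho'(0)>0$, and $\sup_{t\ge s}\rho(t)<1$ for every $s>0$.
\end{itemize}
Define the constants
\[
\kappa=\frac{m_2}{am^2},\qquad \tau=\Big(\frac{2m_2}{ma^2}\Big)^{1/3},\qquad \lambda=\frac{\beta}{a\tau}.
\]
For a standard Brownian motion $B$, let
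\begin{equation}\label{eq:R}
R=\phi\big(t\mapsto\sqrt2B(t)+2\lambda t-t^2\big),\qquad
\A_\lambda(L)=\int_0^LR(t)\dd t-\frac12\log L .
\end{equation}
Lemma~\ref{lem:exist} shows that $\A_\lambda(L)$ converges in $L^1$ as $L\to\infty$. We call the limit $\A_\lambda$ the \emph{renormalized area}. The centring constants are
\begin{align*}
c_n&=\int_{\tau n^{-1/3}}^\infty\frac{f(t)^2\,\E[S^2;S^2\le nt]}{2(1-\rho(t))}\dd t,\\
c_\star&=\lim_{s\downarrow0}\Big(\int_s^\infty\frac{m_2f(t)^2}{2(1-\rho(t))}\dd t+\frac\kappa2\log\frac s\tau\Big).
\end{align*}
The last limit exists because the integrand is $\kappa/(2t)+O(1)$ near zero.

\begin{theorem}[Total waiting time]\label{th:main}
Assume (A1)--(A3) and let $n\to\infty$.
\begin{itemize}
\item[(i)] We have $c_n\sim\frac\kappa6\log n$ and $D_n-c_n\dconv\kappa\A_\lambda$.
\item[(ii)] The convergence $D_n-\frac\kappa6\log n-c_\star\dconv\kappa\A_\lambda$ holds if and only if
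\begin{equation}\label{eq:logcond}
\E[S^2;S>x]\,\log x\to0\qquad\text{as }x\to\infty .
\end{equation}
\item[(iii)] If \eqref{eq:logcond} holds, then $\E[D_n]=\frac\kappa6\log n+c_\star+\kappa\E[\A_\lambda]+o(1)$.
\end{itemize}
\end{theorem}

The Airy function $\Ai$ has only real zeros $0>z_1>z_2>\cdots$, all simple. We define its powers by the branch of $\log\Ai$ on $\mathbb C\setminus(-\infty,z_1]$ that is real on $(z_1,\infty)$. The next formula determines the limit law.

\begin{theorem}[Law of the renormalized area]\label{th:law}
For every $\lambda\in\mathbb R$ and $p>0$,
\begin{equation}\label{eq:laplace}
\E\big[e^{-(1+p)\A_\lambda}\big]
=\frac{\sqrt\pi\,p^{(p+4)/6}}{(2\sqrt\pi)^p}\,e^{-\lambda^3/3}\,
\frac1{2\pi i}\int_{-i\infty}^{i\infty}\frac{e^{\lambda p^{2/3}z}}{\Ai(z)^p}\dd z .
\end{equation}
\end{theorem}

For $\lambda=0$, which is the setting of \cite{Bet}, we can say more. Let $\nu(x)=\#\{k:z_k>x\}$ and let $x_*$ be the largest zero of $\Ai'$.

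\begin{theorem}[The centre of the window]\label{th:centre}
For $s>0$,
\begin{equation}\label{eq:char}
\E[e^{is\A_0}]=(2\sqrt\pi)^{is}(1+is)^{1/2-is/6}
\int_{\mathbb R}\Ai(x)|\Ai(x)|^{is}e^{-\pi s(\nu(x)+1/6)}\dd x .
\end{equation}
The mean is given by the improper integral
\begin{equation}\label{eq:mean}
\E[\A_0]=\frac12\log(4\pi e)+\int_{-\infty}^\infty\Ai(x)\log|\Ai(x)|\dd x .
\end{equation}
As $x\to\infty$,
\begin{equation}\label{eq:tails}
\Prob(\A_0>x)\sim\frac{2}{\sqrt\pi}\,(3x)^{-2/3}e^{-x},\qquad
\log\Prob(\A_0<-x)\sim-\frac{(2\sqrt\pi\Ai(x_*))^6}{6e}\,e^{6x}.
\end{equation}
\end{theorem}

\textbf{Notation.}\quad We write $\E[X;E]=\E[X\mathbf 1_E]$, and $x_n\sim y_n$ means $x_n/y_n\to1$. The letters $c,C$ denote positive constants that may change from line to line. Powers of complex numbers other than $\Ai(z)$ are principal.

\medskip
\textbf{The origin of the logarithm.}\quad Heuristically, at a time $t\gg n^{-1/3}$ the system resembles a stationary $M/G/1$ queue of load $\rho(t)$. This is the pointwise stationary approximation \cite{GK}. By the Pollaczek--Khinchine formula, waiting time then accumulates at rate $m_2f(t)^2/(2(1-\rho(t)))\approx\kappa/(2t)$. Integrating from $n^{-1/3}$ gives $\frac\kappa6\log n$. The truncation in $c_n$ reflects that the first $O(nt)$ customers are unlikely to include one with $S>\sqrt{nt}$. It can be dropped if $\E[S^2\log^+S]<\infty$. If $\Prob(S>x)\sim x^{-2}(\log x)^{-3/2}$, it changes the centring by an amount of order $\sqrt{\log n}$.

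\medskip
\textbf{The area under the queue length.}\quad The number in system $Q^n$ satisfies $\int_0^\infty Q^n(t)\dd t=D_n+\frac1n\sum_{i\le N_n}S_i$. For the process $\hat Q^n(u)=n^{-1/3}Q^n(un^{-1/3})$ of \cite{Bet}, Theorem~\ref{th:main} therefore gives
\[
\int_0^\infty\hat Q^n(u)\dd u-c_n\dconv m+\kappa\A_\lambda .
\]

\textbf{An example.}\quad Take $f(t)=e^{-t}$, $m=1$ and $N_n=n$. Then $\kappa=m_2$ and $c_\star=-\frac{m_2}2(1+\log\tau)$, so under \eqref{eq:logcond}
\[
\frac{D_n}{m_2}-\frac16\log\frac n{2m_2}\dconv\A_0-\frac12,
\]
with convergence of the means. Numerical evaluation of \eqref{eq:mean} gives $\E[\A_0]\approx0.68$.

\medskip
\textbf{Comparison with known results.}\quad The theorems of \cite{BHL,Bet} concern intervals $[0,Kn^{-1/3}]$ with $K$ fixed, which carry a vanishing fraction of $D_n$. Up to an area-preserving change of scale, $R$ is the process that Aldous \cite{Aldous} uses to encode the critical random graph. There the area under an excursion is the Poisson parameter of the surplus of a component. Component surpluses are studied in detail in \cite{JKLP,JS}, and our logarithm is the analogue of the roughly $\frac16\log n$ unicyclic components of the critical graph.

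The Airy function is well known to govern Brownian areas over a fixed interval or a single excursion \cite{Janson}, and $\log\Ai$ appears in the enumeration of connected graphs \cite{FSS}. The integral in \eqref{eq:laplace} with $p=1$ occurs in Groeneboom's formula for Chernoff's distribution \cite{Groeneboom} and in the probability that a critical random digraph is acyclic \cite{DPRRW}. To our knowledge, the law of the total area $\A_\lambda$ has not been obtained before.

\section{Proof of Theorem \ref{th:main}}\label{sec:limit}
\subsection{Overview of the proof}
We first construct $\A_\lambda$. We then replace $N_n$ by a Poisson variable and split the time axis at $Kn^{-1/3}$. Before this time the diffusion limit applies. After it, we differentiate the squared workload multiplied by a deterministic weight. This is a time-dependent version of the classical derivation of the Pollaczek--Khinchine mean, and it shows that the remaining waiting time is deterministic up to an error of order $K^{-1/2}$. Finally, monotonicity in the pool size removes the Poisson assumption.

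\subsection{The renormalized area}
\begin{lemma}\label{lem:exist}
For $t>2|\lambda|$ we have $\E[R(t)^2]\le2/(t-2\lambda)^2$. Moreover, $\A_\lambda(L)$ converges in $L^1$ as $L\to\infty$.
\end{lemma}
\begin{proof}
Since $t^2-(t-v)^2\ge tv$ for $0\le v\le t$,
\[
R(t)\le\sup_{0\le v\le t}\big(\sqrt2(B(t)-B(t-v))-(t-2\lambda)v\big).
\]
The right side is stochastically dominated by an exponential variable of rate $t-2\lambda$, which gives the first claim. For $t\ge2|\lambda|+1$, It\^o's formula yields
\[
R(t)\dd t=\frac{\mathrm dt}{2(t-\lambda)}-\mathrm d\Big(\frac{R(t)^2}{4(t-\lambda)}\Big)
-\frac{R(t)^2}{4(t-\lambda)^2}\dd t+\frac{R(t)}{\sqrt2\,(t-\lambda)}\dd B(t).
\]
The reflection term is absent because it acts only when $R=0$. By the first claim, the integrals of the last three terms converge in $L^1$.
\end{proof}

\subsection{A Poisson pool}
Put $\eps=n^{-1/3}$. Until the last step of the proof, the pool size is an independent Poisson variable of mean $nr$, where $r=1+\beta_n\eps$ and $\beta_n\to\beta$. Write $D$ for the total waiting time, and set
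\[
U_i=T_i/\eps,\qquad V(u)=\eps^{-2}W^n(\eps u),\qquad
\ell(u)=rf(\eps u),\qquad \gamma(u)=\frac{1-m\ell(u)}\eps .
\]
The $U_i$ form a Poisson process of intensity $\eps^{-2}\ell(u)$. The process $V$ jumps by $\eps S_i$ at $U_i$ and decreases at rate $1/\eps$ while positive, so its free drift is $-\gamma$. Also,
\[
D=\eps^2\sum_iV(U_i-).
\]

Let $\bar u=\max\{1,\min\{u,1/\eps\}\}$. Since $f$ is a bounded density,
\begin{equation}\label{eq:ell}
\ell\le C,\qquad \int_0^u\ell\le C\bar u .
\end{equation}
By (A3), $1-\rho(t)\ge c_0\min\{t,1\}$ for some $c_0>0$. Hence $\gamma(u)\ge c_0\min\{u,1/\eps\}-b$, where $b=\sup_n|\beta_n|$. The average of $\min\{\cdot,1/\eps\}$ over any interval $[u-v,u]\subset[0,u]$ is at least half its value at $u$. With $K_0=\max\{1,4b/c_0\}$, we get for large $n$
\begin{equation}\label{eq:drift}
\gamma(u)\ge c\bar u,\qquad \int_{u-v}^u\gamma\ge cv\bar u\qquad(u\ge K_0,\ 0\le v\le u).
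\end{equation}
From now on $K\ge K_0$ is fixed and $n$ is large enough that $K\le\delta/\eps$. Constants $c,C$ do not depend on $K$, $n$ or $u$.

The next lemma is the Poisson counterpart of the limit theorem in \cite{Bet}.

\begin{lemma}[The window]\label{lem:window}
We have $\int_0^K\ell V\dconv\kappa\int_0^{K/\tau}R$, and the means converge.
\end{lemma}
\begin{proof}
Let $\Pi$ be a unit-rate compound Poisson process with jumps distributed as $S$, and let $Z_n(v)=\eps(\Pi(\eps^{-2}v)-m\eps^{-2}v)$. Then $V$ has the law of the reflection of $Z_n(\int_0^u\ell)-\int_0^u\gamma$. On $[0,K]$ we have $\ell\to1/m$ and $\gamma(u)\to au-\beta$ uniformly. By Donsker's theorem and the continuity of $\phi$, the process $V$ converges on $[0,K]$ to the reflection of $\sqrt{m_2/m}\,B(u)+\beta u-au^2/2$. By Brownian scaling this limit has the law of $\frac12a\tau^2R(\cdot/\tau)$, and $a\tau^3/(2m)=\kappa$. Doob's inequality shows that $\sup_{u\le K}V(u)$ is bounded in $L^2$ as $n\to\infty$, so the means converge too.
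\end{proof}

\subsection{Truncation and a moment bound}
Put $\eta(x)=\E[S^2;S>x]$ and $\eta_n=\eta(1/\eps)$, so that $\eta_n\to0$. Call customer $i$ \emph{large} if $\eps^2S_i^2>\bar U_i$. The expected number of large customers is at most
\begin{equation}\label{eq:large}
C\int_0^{\infty}\eps^{-2}\Prob(\eps^2S^2>\max\{u,1\})\dd u+Cn\Prob(S^2>n)\le C\eta_n .
\end{equation}
Set $\tilde S_i=0$ for large customers and $\tilde S_i=S_i$ otherwise, and define $\tilde V$ and $\tilde D$ accordingly. By \eqref{eq:large}, $(\tilde V,\tilde D)=(V,D)$ with probability tending to one. Let $\mu_k(u)=\E[S^k;\eps^2S^2\le\bar u]$. The free drift of $\tilde V$ is $-(\gamma+\gamma_1)$, where
\begin{equation}\label{eq:gamma1}
0\le\gamma_1(u)=\eps^{-1}\ell(u)(m-\mu_1(u))\le\eta_n\,\ell(u)\,\bar u^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:moment}
For all $u\ge0$, we have $\E[\tilde V(u)^2]\le C$ and $\E[V(u)^2]\le C(1+\eta_n\bar u)$.
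\end{lemma}
\begin{proof}
Fix $u$. Let $M(v)$ be the sum of $\eps\tilde S_i$ over $U_i\in[u-v,u]$, minus its mean, and let $M^*(v)=\sup_{w\le v}|M(w)|$. Then $M$ is a martingale with independent increments, and
\[
\tilde V(u)\le\sup_{0\le v\le u}\Big(M(v)-\int_{u-v}^u\gamma\Big).
\]
By \eqref{eq:ell}, $\Var M(v)\le C\min\{v,\bar u\}$. The jumps of $M$ are at most $\sqrt{\bar u}$, so the fourth cumulant of $M(v)$ is at most $\bar u\Var M(v)$. Doob's inequality gives
\[
\E[M^*(v)^2]\le Cv,\qquad \E[M^*(v)^4]\le Cv\bar u .
\]
For $u\le K_0$ it suffices to note that $\tilde V(u)\le M^*(K_0)+bK_0$. For $u\ge K_0$ we split the range of $v$ dyadically and use \eqref{eq:drift} and the inequality $((x-y)^+)^2\le x^4/y^2$ for $x,y>0$. This gives
\[
\E[\tilde V(u)^2]\le\E[M^*(1)^2]+\sum_{k\ge0}\frac{\E[M^*(2^{k+1})^4]}{(c2^k\bar u)^2}
\le C+C\sum_{k\ge0}\frac{2^{-k}}{\bar u}\le C .
\]
Finally, $V(u)\le\tilde V(u)+G$, where $G$ is the sum of $\eps S_i$ over the large customers with $U_i\le u$. By \eqref{eq:ell} and \eqref{eq:gamma1}, $\E[G]=\int_0^u\gamma_1\le C\eta_n\sqrt{\bar u}$ and $\Var G\le C\eta_n\bar u$.
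\end{proof}

\subsection{A time-dependent Pollaczek--Khinchine formula}
On $[K,\infty)$ define the weight $g=\ell/(2\gamma)$.

\begin{lemma}[After the window]\label{lem:PK}
We have
\begin{equation}\label{eq:PK1}
\limsup_{n\to\infty}\E\Big|\tilde D-\int_0^K\ell\tilde V-\int_K^\infty\ell g\mu_2\Big|\le\frac C{\sqrt K}
\end{equation}
and
\begin{equation}\label{eq:PK2}
\Big|\E[D]-\E\int_0^K\ell V-m_2\int_K^\infty\ell g\Big|\le\frac CK+C\eta_n\log n .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:drift}, $g(u)\le C\ell(u)/\bar u$. On $[K,\delta/\eps]$ we have $|\ell'|\le C\eps$ and $|\gamma'|\le C$, so $|g'(u)|\le C/u^2$. On $[\delta/\eps,\infty)$ we have $g=\eps\ell/(2(1-m\ell))$ with $1-m\ell\ge c$, so by (A2) the total variation of $g$ there is at most $C\eps$. Together with \eqref{eq:ell}, these bounds give
\begin{equation}\label{eq:g}
\begin{gathered}
g(K)+\int_K^\infty|\mathrm dg|+\int_K^\infty\ell g^2\le\frac CK,\\
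\int_K^\infty\ell g\,\bar u^{-1/2}\dd u\le C,\qquad
\int_K^\infty\bar u\,|\mathrm dg(u)|\le C\log n .
\end{gathered}
\end{equation}

Between arrivals $\tilde V^2$ has derivative $-2\tilde V/\eps$, and $\tilde V$ eventually vanishes. The product rule for $g\tilde V^2$ thus reads
\[
\frac2\eps\int_K^\infty g\tilde V=g(K)\tilde V(K)^2+\int_K^\infty\tilde V^2\dd g
+\sum_{U_i>K}g(U_i)\big(2\eps\tilde S_i\tilde V(U_i-)+\eps^2\tilde S_i^2\big)
\]
almost surely. The compensator of the sum is $\int_K^\infty\ell g(2\eps^{-1}\mu_1\tilde V+\mu_2)$. Let $\mathcal M$ be the sum minus its compensator. Since $2g(1-\ell\mu_1)/\eps=\ell+2g\gamma_1$, we obtain
\begin{equation}\label{eq:identity}
\int_K^\infty\ell\tilde V-\int_K^\infty\ell g\mu_2
=g(K)\tilde V(K)^2+\int_K^\infty\tilde V^2\dd g-2\int_K^\infty g\gamma_1\tilde V+\mathcal M .
\end{equation}
By Lemma~\ref{lem:moment}, \eqref{eq:gamma1} and \eqref{eq:g}, the first three terms on the right have total $L^1$ norm at most $C/K+C\eta_n$. The isometry for compensated Poisson integrals gives
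\[
\E[\mathcal M^2]\le\int_K^\infty\ell g^2\big(8m_2\E[\tilde V^2]+2\eps^2\mu_4\big)
\le\frac CK+2\eps^2\int_K^\infty\ell g^2\mu_4 .
\]
Splitting at $1/\eps$ and using Fubini's theorem, we bound the last term by
\[
C\int_1^\infty\frac{\E[\eps^2S^4;\eps^2S^2\le u]}{u^2}\dd u+\frac Cn\E[S^4;S^2\le n]
\le C\,\E\big[S^2\min\{1,\eps^2S^2\}\big].
\]
This tends to zero by dominated convergence. The same isometry gives
\[
\E\Big[\Big(\tilde D-\int_0^\infty\ell\tilde V\Big)^2\Big]=\eps^2\int_0^\infty\ell\,\E[\tilde V^2]\le C\eps ,
\]
and \eqref{eq:PK1} follows.

Identity \eqref{eq:identity} also holds without truncation, with $V,m_2,0$ in place of $\tilde V,\mu_2,\gamma_1$. All its terms are integrable by Lemma~\ref{lem:moment}, and $\mathcal M$ has mean zero. Also $\E[D]=\E\int_0^\infty\ell V$. The left side of \eqref{eq:PK2} is therefore at most $g(K)\E[V(K)^2]+\int_K^\infty\E[V^2]\,|\mathrm dg|$, and Lemma~\ref{lem:moment} and \eqref{eq:g} complete the proof.
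\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
\emph{The centring.} Let $c_n^0$ be defined as $c_n$, with $m_2$ in place of the truncated moment. Then $c_n^0=\frac\kappa6\log n+c_\star+o(1)$. Since $\eta$ is non-increasing,
\begin{equation}\label{eq:centring}
c\,\eta(\sqrt n)\log n\le c_n^0-c_n
=\int_{\tau\eps}^\infty\frac{f(t)^2\eta(\sqrt{nt})}{2(1-\rho(t))}\dd t
\le C\eta(\sqrt\tau\,n^{1/3})\log n .
\end{equation}
Thus $c_n\sim\frac\kappa6\log n$, and $c_n^0-c_n\to0$ if and only if \eqref{eq:logcond} holds. Two centrings give the same limit in distribution exactly when their difference tends to zero, so (ii) follows from (i).

\emph{The Poisson pool.} Substituting $t=\eps u$,
\[
\int_K^\infty\ell g\mu_2=\int_{\eps K}^\infty\frac{r^2f(t)^2\,\E[S^2;S^2\le n\min\{t,1\}]}{2(1-r\rho(t))}\dd t .
\]
For $t\geq\eps K$, \eqref{eq:drift} gives $|r^2/(1-r\rho)-1/(1-\rho)|\le C\eps/\min\{t,1\}^2$. Replacing $r$ by $1$ therefore costs $O(1/K)$, and replacing $\min\{t,1\}$ by $t$ costs $o(1)$. The integral of the resulting integrand from $\eps\tau$ to $\eps K$ tends to $\frac\kappa2\log(K/\tau)$. Hence
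\begin{equation}\label{eq:match}
\int_K^\infty\ell g\mu_2=c_n-\frac\kappa2\log\frac K\tau+O(1/K)+o(1).
\end{equation}
By Lemma~\ref{lem:window}, $Y_{n,K}:=\int_0^K\ell V-\frac\kappa2\log(K/\tau)$ converges in distribution to $\kappa\A_\lambda(K/\tau)$, which tends to $\kappa\A_\lambda$ as $K\to\infty$. By \eqref{eq:large}, \eqref{eq:PK1} and \eqref{eq:match}, for every $y>0$,
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\Prob(|D-c_n-Y_{n,K}|>y)=0 .
\]
It follows that $D-c_n\dconv\kappa\A_\lambda$, see \cite[Theorem 3.2]{Billingsley}. The proof of \eqref{eq:match} also works with $m_2,c_n^0$ in place of $\mu_2,c_n$. Under \eqref{eq:logcond} we have $\eta_n\log n\to0$, so \eqref{eq:PK2} and Lemmas~\ref{lem:exist} and \ref{lem:window} give $\E[D]-c_n^0\to\kappa\E[\A_\lambda]$.

\emph{The fixed pool.} Let $D_n[k]$ be the total waiting time of the pool $\{1,\dots,k\}$ at server speed $n$. It is non-decreasing in $k$, because an extra customer cannot lower the workload. Let $P^\pm$ be Poisson variables of means $N_n\pm n^{3/5}$, independent of the customers. Both means equal $n(1+(\beta+o(1))\eps)$, so the limits just proved hold for both $D_n[P^\pm]$, with the same centring. Outside an event of probability at most $2\exp(-cn^{1/5})$, determined by $P^\pm$, we have
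\[
D_n[P^-]\le D_n\le D_n[P^+].
\]
This proves (i). Since $\E[D_n[k]]\le mk^2/n$, the exceptional event contributes $o(1)$ to each of the three expectations, which proves (iii). \qed

\section{The law of the renormalized area}\label{sec:law}
We use standard properties of $\Ai$ from \cite[Chapter 9]{DLMF}. In particular $\Ai''(z)=z\Ai(z)$ and, with $\zeta=\frac23z^{3/2}$,
\begin{equation}\label{eq:airy}
\log\Ai(z)=-\zeta-\tfrac14\log z-\log(2\sqrt\pi)+O(|z|^{-3/2})
\end{equation}
as $z\to\infty$, uniformly in closed subsectors of $|\arg z|<\pi$.

\subsection{Proof of Theorem \ref{th:law}}
We solve the Feynman--Kac equation for the area explicitly. As in \cite{Groeneboom}, an exponential factor converts the parabolic drift into a linear potential. Reflection then produces a time-dependent boundary condition, which is met by weighting the Airy solutions with a power of $\Ai$. Fix $p>0$, on which constants may now depend. For $t\in\mathbb R$ and $x\ge0$ define
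\[
u(t,x)=\frac1{2\pi i}\int_{\re z=b}e^{-p^{2/3}tz}\,\frac{\Ai(z+p^{1/3}x)}{\Ai(z)^{p+1}}\dd z,
\qquad h(t,x)=e^{tx+t^3/3}u(t,x).
\]
By \eqref{eq:airy}, the integrand and its derivatives in $t,x$ are $O(\exp(-c|\im z|^{3/2}))$, locally uniformly in $(t,x,b)$. So $u$ is smooth and does not depend on $b\ge0$.

\begin{lemma}\label{lem:h}
\begin{itemize}
\item[(a)] We have $h_t+h_{xx}-2th_x=(1+p)xh$ and $h_x(t,0)=0$.
\item[(b)] The function $h$ is bounded on $J\times[0,\infty)$ for every compact interval $J$.
\item[(c)] The function $k(t,x)=t^{-(1+p)/2}h(t,x)$ is bounded on $[1,\infty)\times[0,\infty)$. As $t\to\infty$ it converges, uniformly in $x\in[0,1]$, to $C_p=\pi^{-1/2}(2\sqrt\pi)^pp^{-(p+4)/6}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Airy's equation gives $u_t+u_{xx}=pxu$. Integration by parts gives
\[
u_x(t,0)=-\frac{p^{-2/3}}{2\pi i}\int e^{-p^{2/3}tz}\big(\Ai(z)^{-p}\big)'\dd z=-tu(t,0).
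\]
These are the two claims, written in terms of $u$.

(b) Let $\re z\ge0$ and $y\ge0$, and let $\sigma$ be the hitting time of zero by $Y=y+\sqrt2B$. The process $\Ai(z+Y(t))\exp(-\int_0^t(z+Y))$, stopped at $\sigma$, is a bounded martingale. Therefore
\begin{equation}\label{eq:ratio}
\Big|\frac{\Ai(z+y)}{\Ai(z)}\Big|=\Big|\E\big[e^{-z\sigma-\int_0^\sigma Y}\big]\Big|
\le\E[e^{-\sigma\re z}]=e^{-y\sqrt{\re z}} .
\end{equation}
If $p^{1/3}\sqrt b\ge\max J$, this bound cancels the factor $e^{tx}$ in $h$.

(c) Take $b=p^{-2/3}t^2$ and write $z=b(1+iv)$ with $v=yt^{-3/2}$. By \eqref{eq:airy},
\[
k(t,x)=\frac{C_p}{2\sqrt\pi}\int_{\mathbb R}e^{t^3\psi(v)+O(t^{-3})}(1+iv)^{p/4}\,
\frac{e^{tx}\Ai(z+p^{1/3}x)}{\Ai(z)}\dd y,
\]
where $\psi(v)=\frac23((1+iv)^{3/2}-1)-iv$. For fixed $y$ we have $t^3\psi(v)\to-y^2/4$. Since $(\re\psi)'(v)=-\im\sqrt{1+iv}$, we also have $\re\psi(v)\le-c\min\{v^2,|v|^{3/2}\}$.

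The last fraction has modulus at most one by \eqref{eq:ratio}. By \eqref{eq:airy} it equals $\exp(tx(1-\sqrt{1+iv})+O(1/t))$, which for fixed $y$ tends to one uniformly in $x\in[0,1]$. For $t\ge1$ the integrand is thus bounded by $C(1+|y|)^{p/4}\exp(-c\min\{y^2,|y|^{3/2}\})$, and dominated convergence applies.
\end{proof}

Put $\theta=1+p$. The process $R$ has drift $-2(t-\lambda)$. By It\^o's formula and Lemma~\ref{lem:h}(a),(b), the process $\exp(-\theta\int_0^tR)\,h(t-\lambda,R(t))$ is a martingale. Let $\E_L$ denote expectation under the probability measure with density proportional to $e^{-\theta\A_\lambda(L)}$. For large $L$, the martingale property reads
\begin{equation}\label{eq:mart}
h(-\lambda,0)=\E[e^{-\theta\A_\lambda(L)}]\,(1-\lambda/L)^{\theta/2}\,\E_L[k(L-\lambda,R(L))].
\end{equation}

Both $\A_\lambda(L)$ and $R(L)$ are continuous functionals of $B$ on $[0,L]$. Neither decreases when a non-decreasing function is added to $B$. If $B$ is replaced by a polygonal approximation, they become non-decreasing functions of finitely many independent increments. By Harris's inequality, such functions are positively correlated. Applying it to $-e^{-\theta\A_\lambda(L)}$ and $\min\{R(L),1\}$, and passing to the limit by bounded convergence, we get
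\[
\E_L[\min\{R(L),1\}]\le\E[\min\{R(L),1\}].
\]
The right side tends to zero by Lemma~\ref{lem:exist}. By Lemma~\ref{lem:h}(c), the last factor in \eqref{eq:mart} then tends to $C_p$, so
\[
\E[e^{-\theta\A_\lambda(L)}]\to h(-\lambda,0)/C_p .
\]
As this holds for every $\theta>1$, the variables $e^{-\theta\A_\lambda(L)}$, $L\geq1$, are uniformly integrable. Hence $\E[e^{-\theta\A_\lambda}]=h(-\lambda,0)/C_p$, which is \eqref{eq:laplace}. \qed

\subsection{Analytic continuation}
From now on $\lambda=0$. Put $\Phi(q)=\E[e^{(q-1)\A_0}]$ and $z_0=\infty$.

\begin{lemma}\label{lem:cont}
The expectation $\Phi(q)$ converges absolutely for $\re q<2$ and extends analytically to $\mathbb C\setminus[2,\infty)$. For $\re q>0$ and $\im q<0$,
\begin{equation}\label{eq:Phi}
\Phi(q)=(2\sqrt\pi)^{q-1}q^{(4-q)/6}e^{i\pi(1-q)/6}
\sum_{k\ge0}e^{-i\pi qk}\int_{z_{k+1}}^{z_k}|\Ai(x)|^q\dd x .
\end{equation}
\end{lemma}
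\begin{proof}
Convergence for $\re q\le1$ follows from Theorem~\ref{th:law}. The function $H(t,x)=t^{-1/2}e^{x^2/(4t)}$ satisfies $H_t+H_{xx}-2tH_x+xH=0$ and $H_x(t,0)=0$. Conditionally on the path up to time one, $e^{\int_1^tR}H(t,R(t))$ is therefore a positive supermartingale for $t\ge1$. So the conditional mean of $L^{-1/2}e^{\int_1^LR}$ is at most $e^{R(1)^2/4}$. For $0<\theta<1$, Jensen's inequality and Fatou's lemma give
\[
\E[e^{\theta\A_0}]\le\E\Big[\exp\Big(\theta\int_0^1R+\frac\theta4R(1)^2\Big)\Big].
\]
Now $R\le\phi(\sqrt2B)$, which has the law of $\sqrt2|B|$. The right side is thus finite by H\"older's inequality.

Next let $p=|p|e^{i\alpha}$ with $|\alpha|<\pi$. On the ray $\arg z=\omega\in(-\pi,\pi)$, \eqref{eq:airy} gives
\begin{equation}\label{eq:ray}
|\Ai(z)^{-p}|=\exp\big(|p\zeta|\cos(\alpha+\tfrac32\omega)+O(\log|z|)\big).
\end{equation}
There are angles $\omega_\pm\in(-\pi,\pi)$ with $\pm(\alpha+\frac32\omega_\pm)\in(\frac\pi2,\frac{3\pi}2)$. Integrate $\Ai^{-p}$ from infinity to $0$ in direction $\omega_-$ and back to infinity in direction $\omega_+$. By Cauchy's theorem the result does not depend on the choice of these angles, so it is analytic in $p\notin(-\infty,0]$. For $p>0$ we may take $\omega_\pm=\pm\pi/2$. Hence \eqref{eq:laplace}, with $q=-p$, continues $\Phi$ to $\mathbb C\setminus[0,\infty)$. Together with the half-plane $\re q<2$, this covers $\mathbb C\setminus[2,\infty)$.

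If $\re q>0$ and $\im q<0$, then $p=e^{i\pi}q$ has $\alpha\in(\pi/2,\pi)$, and we may take $\omega_+=0$. Necessarily $\omega_-<-2\pi/3$. We claim that the incoming ray can be turned onto the lower side of the negative axis. In the closed sector $-\pi\le\arg z\le\omega_-$, the cosine in \eqref{eq:ray} is at most $-c$, and \cite[(9.7.9)]{DLMF} gives
\[
\Ai(z)=\frac{e^{-\zeta}}{2\sqrt\pi z^{1/4}}\big(1-ie^{2\zeta}+O(|\zeta|^{-1})\big),\qquad \re\zeta\le0 .
\]
Cross the sector along the curves $\im\zeta=\pi/4+j\pi$, with $j\to\infty$ an integer. On them $|\zeta|$ is of order $j$ and the bracket lies within $o(1)$ of $[1,2]$. By continuity from the ray $\arg z=\omega_-$, we have $\log\Ai(z)=-\zeta+O(\log|z|)$ on these curves. So \eqref{eq:ray} holds on them and their contribution vanishes. This proves the claim, since $\re q>0$ makes $\Ai^q$ continuous up to the real axis from below.

Passing leftwards below a simple zero lowers the argument of $\Ai$ by $\pi$. The boundary value of $\Ai^q$ is therefore $|\Ai(x)|^qe^{-i\pi q\nu(x)}$. Substituting $p=e^{i\pi}q$ in the prefactor of \eqref{eq:laplace} gives \eqref{eq:Phi}.
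\end{proof}

\subsection{Proof of Theorem \ref{th:centre}}
Formula \eqref{eq:char} is the complex conjugate of \eqref{eq:Phi} at $q=1-is$.

For the rest we use the modulus $\mathsf M$ and phase $\vartheta$ of the Airy function \cite[\S\S9.8--9.9]{DLMF}. For $x\le0$ one has $\Ai=\mathsf M\sin\vartheta$, where $\mathsf M$ is increasing, $0<\mathsf M<1$, $\vartheta'=-1/(\pi\mathsf M^2)$ and $\vartheta(z_k)=k\pi$. As $x\to-\infty$,
\[
\mathsf M(x)^2=\pi^{-1}|x|^{-1/2}(1+O(|x|^{-3})),\qquad \vartheta(x)=\tfrac23|x|^{3/2}+O(1).
\]
For $k\ge1$ and $\omega\in[0,\pi]$, let $\mathsf M_k(\omega)$ be the value of $\mathsf M$ at the point where $\vartheta=k\pi+\omega$. It decreases in $k$, and uniformly in $\omega$,
\begin{equation}\label{eq:Mk}
\mathsf M_k(\omega)=\mu k^{-1/6}(1+O(1/k)),\qquad \mu=\pi^{-1/2}(3\pi/2)^{-1/6}.
\end{equation}
For bounded measurable $G$, changing variables gives
\begin{equation}\label{eq:hump}
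\int_{z_{k+1}}^{z_k}G(|\Ai(x)|)\dd x=\pi\int_0^\pi\mathsf M_k(\omega)^2\,G(\mathsf M_k(\omega)\sin\omega)\dd\omega .
\end{equation}

\emph{The mean.} For $y\in(0,1]$ let $G_s(y)=y\sin(s\log y)/s$ and $G_0(y)=y\log y$. Put $b_k(s)=\int_{z_{k+1}}^{z_k}G_s(|\Ai|)$. Divide \eqref{eq:char} by $(2\sqrt\pi)^{is}(1+is)^{1/2-is/6}e^{-\pi s/6}$, take imaginary parts and divide by $s$. As $\A_0$ is integrable, we obtain
\begin{equation}\label{eq:abel}
\E[\A_0]-\log(2\sqrt\pi)-\frac12=\lim_{s\downarrow0}\sum_{k\ge0}(-e^{-\pi s})^kb_k(s).
\end{equation}
The maps $y\mapsto y^2G_s(y\sin\omega)$ vanish at zero and are Lipschitz on $[0,1]$, uniformly in $s\in[0,1]$ and $\omega$. By \eqref{eq:hump} and the monotonicity of $\mathsf M_k$ in $k$,
\[
|b_j(s)|+\sum_{k\ge j}|b_k(s)-b_{k+1}(s)|\le Cj^{-1/6}\qquad(j\ge1).
\]
The partial sums of $(-e^{-\pi s})^k$ are bounded by one. Summation by parts shows that the series in \eqref{eq:abel} converges uniformly in $s\in[0,1]$. Each $b_k$ is continuous, so we may set $s=0$, and \eqref{eq:mean} follows.

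\emph{The right tail.} Let $q\to2$ with $\im q<0$, and put $w=i\pi(q-2)$, so that $\re w>0$. By \eqref{eq:Mk} and \eqref{eq:hump}, the sum in \eqref{eq:Phi} equals
\[
\pi\mu^{q+2}\int_0^\pi(\sin\omega)^q\dd\omega\ \sum_{k\ge1}k^{-(q+2)/6}e^{-wk}+O(1).
\]
As $w\to0$ one has $\sum_{k\ge1}k^{-s}e^{-wk}=\Gamma(1-s)w^{s-1}+O(1)$, uniformly for $s$ near $2/3$ \cite[(25.12.12)]{DLMF}. Also $w^{(q-4)/6}\sim w^{-1/3}=e^{i\pi/6}(\pi(2-q))^{-1/3}$. Collecting the constants,
\begin{equation}\label{eq:sing}
\Phi(q)\sim\frac{2\,\Gamma(1/3)}{3^{2/3}\sqrt\pi}\,(2-q)^{-1/3}.
\end{equation}
By conjugation the same holds for $\im q>0$.

For $1\le\re q\le3$ and $\im q\le-1$ the sum in \eqref{eq:Phi} is bounded, so $|\Phi(q)|\le C|q|^{1/2}e^{-\pi|\im q|/12}$. Hence $\A_0$ has the density
\[
f_{\A}(x)=\frac1{2\pi i}\int_{\re q=1}\Phi(q)e^{-(q-1)x}\dd q .
\]
Move the contour to the polygonal path through $3-i\infty$, $3-i$, $2$, $3+i$, $3+i\infty$. This is allowed because the singularity \eqref{eq:sing} is integrable. The vertical parts contribute $O(e^{-2x})$. On the two segments substitute $q=2+v/x$. The integral of $(-v)^{-1/3}e^{-v}/(2\pi i)$ from $\infty e^{-i\pi/4}$ through $0$ to $\infty e^{i\pi/4}$ equals $1/\Gamma(1/3)$, by Hankel's formula. Dominated convergence now gives
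\[
f_{\A}(x)\sim\frac2{\sqrt\pi}(3x)^{-2/3}e^{-x}.
\]
Integrating proves the first half of \eqref{eq:tails}.

\emph{The left tail.} Since $x_*>z_1$, we can move the contour in \eqref{eq:laplace} to $\re z=x_*$. The function $\Ai$ has order $3/2$ and real zeros, so its Hadamard product shows that $|\Ai(x_*+iy)|$ increases strictly with $|y|$. Moreover $(\log\Ai)'(x_*)=0$ and $(\log\Ai)''(x_*)=x_*<0$. Laplace's method gives
\[
\frac1{2\pi i}\int\Ai(z)^{-p}\dd z\sim\frac{\Ai(x_*)^{-p}}{\sqrt{2\pi p|x_*|}}\qquad(p\to\infty).
\]
Thus $Z=-\A_0+\log(2\sqrt\pi\Ai(x_*))$ satisfies $\log\E[e^{\theta Z}]=\frac\theta6\log\theta+o(\theta)$ as $\theta\to\infty$.

Put $y_\theta=(1+\log\theta)/6$. Markov's inequality gives $\log\Prob(Z>y_\theta)\le-\theta/6+o(\theta)$. For the reverse bound, let $\Prob_\theta$ have density proportional to $e^{\theta Z}$. For $|s|<1$,
\[
\theta^{-1}\log\E_\theta\big[e^{s\theta(Z-y_\theta)}\big]\to\tfrac16\big((1+s)\log(1+s)-s\big).
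\]
The limit is $O(s^2)$ near zero, so $\Prob_\theta(|Z-y_\theta|<\xi)\to1$ for every $\xi>0$. Undoing the tilt,
\[
\log\Prob(Z>y_\theta-\xi)\ge-\theta/6-\xi\theta+o(\theta).
\]
Since $\theta=e^{6y_\theta-1}$ and $\xi$ is arbitrary, $\log\Prob(Z>y)\sim-e^{6y-1}/6$. This is the second half of \eqref{eq:tails}. \qed

\section{Conclusions}\label{sec:concl}
Under (A1)--(A3), the heavy-traffic window of the $\Delta_{(i)}/G/1$ queue accounts for a vanishing share of the total waiting time, yet it determines the limiting fluctuation. The limit depends on the arrival and service distributions only through $\kappa$ and $\lambda$. For $\lambda=0$ it is strongly asymmetric, with an exponential right tail and a doubly exponential left tail.

Our tail estimates concern the limit law. We have not determined how fast $x$ may grow with $n$ for them to remain valid for $D_n$. Other natural questions are the mean and the tails of $\A_\lambda$ for $\lambda\ne0$, and the total waiting time when the service times have infinite variance.

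\end{document}
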